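# Actor-Critics with Greedy Critics Must Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

The NORA algorithm of Tan, Fan and Wei (2025) pairs a mirror ascent actor with an optimistic critic that targets $Q^*$, and resets the actor whenever the critic changes. We ask whether the resets are needed, and show that they are. Without them the regret is linear, for every learning rate, on a deterministic MDP of horizon 2 and Bellman eluder dimension $O(\log^2T)$.

We then determine how much an actor must forget, using one quantity, *turnover*, that covers resets, weight decay and growing step sizes. Against a monotone optimistic critic that changes $K$ times, turnover of order $K^{1-1/H}\log^{1/H}(1/\epsilon)$ is necessary and sufficient for accuracy $\epsilon$, up to a factor $O(H\log H)$. NORA's number of resets is therefore optimal up to logarithms in the worst case. If the critic puts only weight $\lambda<1$ on the greedy backup, the worst-case regret without resets is $\widetilde\Theta(T^{1-(1-\lambda)^{H-1}/2})$ at learning rate $T^{-1/2}$. Linear regret also occurs with the standard UCBVI critic on tabular MDPs of polylogarithmic size.

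## 1 Introduction

A mirror ascent actor plays the softmax of the sum of its past critics. This works well when each critic optimistically evaluates the current policy. It gives $\sqrt T$ regret in tabular and linear mixture MDPs (Shani et al., 2020; Cai et al., 2020) and, with further devices, in linear MDPs (Sherman et al., 2024; Cassel and Rosenberg, 2024).

To handle general function approximation, Tan, Fan and Wei (2025) let the critic target $Q^*$ instead. We call such a critic *greedy*. Their analysis then acquires a new term, the lag of the actor behind the greedy policy. Their algorithm NORA controls it by resetting the actor at each of its $O(dH\log T)$ critic updates, where $d$ is the Bellman eluder dimension.

The resets could be an artifact of that analysis. Mirror ascent already has low regret against the optimal action in each state, and in a bandit no resets are needed. The best-performing variant in their deep RL experiment omits them.

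**An open problem.** To our knowledge, the following has not been studied:

> *Must an actor forget when its critic targets $Q^*$, and if so, how much?*

| Critic backup | Actor | Worst-case regret | Source |
|---|---|---|---|
| Current policy | No resets | $\widetilde O(\sqrt T)$ | Shani et al. (2020) |
| Greedy | Reset at each critic update | $\widetilde O(\sqrt T)$ | Tan et al. (2025) |
| Greedy with weight $\lambda<1$ | No resets | $\widetilde\Theta(T^{1-(1-\lambda)^{H-1}/2})$ | Theorem 1 |
| Greedy | $o(d^{1-1/H}/\log T)$ resets | $\Omega(T)$ | Corollary 1 |
| Greedy | Fixed decay or periodic resets | $\Omega(T^{3/4})$ | Corollary 2 |

*Table 1: Regret at learning rates of order $T^{-1/2}$. The fourth row holds for every learning rate.*

### 1.1 This paper

We first treat an easy case, in which the critic is only partly greedy. Theorem 1 gives the exact regret exponent, which exceeds $1/2$ for every $\lambda>0$.

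In the hard case the critic is fully greedy. Theorem 2 is a lower bound for all schedules of step sizes and resets, including those chosen with full knowledge of the MDP. Theorem 3 is a matching upper bound for every MDP. For fixed $H$, they show that an actor without resets needs $\exp(\Theta(K^{1-1/H}))$ episodes in the worst case to reach constant accuracy.

### 1.2 Extensions to tabular and hybrid RL

The instance in Theorem 2 has a tailored critic class and many duplicated actions. Theorem 4 removes both features when the learning rate is small. Offline data from the optimal policy does not remove the need for resets either.

**Notation.** Logarithms are natural unless marked otherwise. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms and polynomial factors in the horizon, dimension and $\log|\mathcal A|$. In Theorem 1 they treat $\lambda$ and $H$ as fixed.

## 2 Problem setting

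**Markov decision processes.** We consider finite MDPs with horizon $H\ge2$ and initial state $s_1$. Rewards are nonnegative and sum to at most 1 along any trajectory from any state. Write $V^\pi$ and $V^*$ for values at $s_1$. Let $\Delta_t=V^*-V^{\pi^{(t)}}$ and $\mathrm{Reg}(T)=\sum_{t\le T}\Delta_t$. A critic is a tuple of functions $f_h:\mathcal S\times\mathcal A\to[0,1]$, with $f_{H+1}=0$. Its greedy backup is $\mathcal T_hf_{h+1}=r_h+P_h\max_af_{h+1}(\cdot,a)$.

**Actors and turnover.** We study the following scheme.

> **Algorithm 1 (Mirror ascent with forgetting).** Set $\theta^{(1)}=0$. For $t=1,\dots,T$:
> 1. Play $\pi_h^{(t)}(a\mid s)\propto\exp\theta_h^{(t)}(s,a)$ for one episode.
> 2. Form a critic $f^{(t)}$, and choose scalars $\eta_t>0$ and $\rho_t\in[0,1]$.
> 3. Set $\theta^{(t+1)}=\rho_t\theta^{(t)}+\eta_tf^{(t)}$.

The schedule $(\eta_t,\rho_t)$ may depend on the history and on the MDP. Plain mirror ascent has $\rho_t=1$, and a reset is a step with $\rho_t=0$. Weight decay, which is the form taken by entropy-regularized actor updates, has $\rho_t=1-1/n$.

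Put $W_0=0$, $W_t=\rho_tW_{t-1}+\eta_t$ and $\alpha_t=\eta_t/W_t$. Then
$$\theta^{(t+1)}=W_t\bar f^{(t)},\qquad \bar f^{(t)}=(1-\alpha_t)\bar f^{(t-1)}+\alpha_tf^{(t)}.\tag{1}$$
Thus $\bar f^{(t)}$ is an average of past critics in which $f^{(i)}$ has weight at most $\alpha_i$.

**Definition 1 (Turnover).** The turnover after $t$ episodes is $\Gamma_t=\sum_{i\le t}\alpha_i$.

We use three examples.

- A constant step size with at most $R$ resets has $\Gamma_T\le(R+1)\log(eT)$.
- Step sizes $\eta_t=t^a$ with $a\ge0$ and no resets have $\alpha_t\le(a+1)/t$, so $\Gamma_T\le(a+1)\log(eT)$.
- A constant step size with decay $1-1/n$ has $1/n\le\alpha_t\le1/t+1/n$.

**Staircase MDPs.** Our main lower bounds use one deterministic family. Its parameters are integers $J\ge1$ and $m\ge4$, numbers $1=v_1\ge\dots\ge v_{J+1}>0$, and numbers $c_{j,h}\in[0,v_j]$.

The action set is a disjoint union of blocks $\mathcal A_0,\dots,\mathcal A_{J+1}$ with $|\mathcal A_j|=m^{J+1-j}$. Write $\mathcal A_{J+1}=\{a^\dagger\}$. *Branch* $j\in[J]$ consists of states $x_{j,2},\dots,x_{j,H}$. To *stop* is to enter an absorbing state with no reward.

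- At $s_1$, actions in $\mathcal A_0$ stop, and actions in $\mathcal A_j$ lead to $x_{j,2}$ for $j\in[J]$. The action $a^\dagger$ pays $v_{J+1}$ and stops.
- At $x_{j,h}$, the action $a^\dagger$ takes a *side lure* of advertised value $c_{j,h}$ and stops.
- The other actions at $x_{j,h}$ are *forward* actions. They lead to $x_{j,h+1}$ if $h<H$. If $h=H$, they take the *main lure*, of advertised value $v_j$.

All $JH$ lures actually pay zero, so $V^*=v_{J+1}$.

**RL with function approximation.** For a set $U$ of lures, let $\mathcal M_U$ be the MDP in which the lures in $U$ pay as advertised. Let $Q^U$ be its optimal Q-function. The critic class is $\mathcal F=\prod_h\mathcal F_h$, where $\mathcal F_h=\{Q_h^U\}_U$.

This class meets the assumptions made for NORA. It contains $Q^*=Q^\emptyset$. It is Bellman complete, since $\mathcal T_hQ^U_{h+1}=Q_h^{U'}$, where $U'$ is $U$ without its step-$h$ lures. At each step, all Bellman residuals are constant on each of at most $2J$ fixed cells and vanish elsewhere. An eluder sequence of state-action pairs (Jin et al., 2021) cannot use a cell twice. Hence
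$$d\le2J,\qquad\log|\mathcal F|\le JH^2,\qquad\log|\mathcal A|\le(J+2)\log m.$$

Let $U_t$ be the set of lures not taken in episodes $1,\dots,t$.

**Definition 2 (Admissible Critic).** A critic sequence on a staircase is admissible if $Q^{U_t}\le f^{(t)}\le Q^{U_0}$ for all $t$. The *exact* critic is $f^{(t)}=Q^{U_t}$.

NORA's critic is admissible for every confidence width and switching rule. It is the pointwise maximum over a subset of $\mathcal F$ that contains every function with zero temporal difference loss, and $Q^{U_t}$ is such a function.

## 3 Actors without resets – The easy case

Let $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$ be confidence sets of MDPs, each containing the true MDP. We take them to be rectangular, so that each $(h,s,a)$ has its own compact set of allowed pairs $(r,P)$. The *$\lambda$-greedy critic* is
$$f^{(t)}_h(s,a)=\max_{(r,P)}\{r+PV^{(t)}_{h+1}\},\qquad V_h^{(t)}=(1-\lambda)\langle\pi_h^{(t)},f_h^{(t)}\rangle+\lambda\max_af_h^{(t)}(\cdot,a),$$
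where $(r,P)$ ranges over the pairs allowed by $\mathcal C_t$. It evaluates the actor when $\lambda=0$ and targets $Q^*$ when $\lambda=1$.

The statistical cost of the confidence sets is
$$B=\sum_{t\le T}\Big(\max_{\mathcal M\in\mathcal C_t}V_{\mathcal M}^{\pi^{(t)}}-V^{\pi^{(t)}}\Big).$$
For the usual tabular sets, $B=\widetilde O(\sqrt T)$.

**Theorem 1 (Regret of Partly Greedy Critics).** *Let $\lambda\in[0,1)$ and $q=(1-\lambda)^{H-1}$. Run Algorithm 1 with the $\lambda$-greedy critic, a constant step size $\eta$ and no resets.*

*(i) In every MDP, with $G=1+B+H(\log|\mathcal A|/\eta+\eta T/8)$,*
$$\mathrm{Reg}(T)\le\frac9q\,G^qT^{1-q}.$$

*(ii) Let $\eta\in[2/T,1]$ and $\delta\in(0,1)$. There are a staircase with $J=O(\log^2T)$ and $\log m=O(\log(HT/\delta))$, and confidence sets with $\mathbb EB\le JH$, such that with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\ge\tfrac14\,T(\eta T)^{-q}.$$

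*Proof sketch.* The critic evaluates a policy that follows the actor throughout with probability $q$. The rest of its value comes from actions that the actor may never try. As a result, the optimism remaining at time $t$ is bounded by $1-q$ times its own running average, plus $G/t$. It therefore decays like $t^{-q}$, and a staircase with closely spaced values attains this rate. The full proof is in Appendix B.

**The exponent.** For $\eta=T^{-1/2}$ and $B=\widetilde O(\sqrt T)$, both bounds have order $T^{1-q/2}$. A small greedy weight already matters: for $\lambda=1/H$, the exponent tends to $1-1/(2e)\approx0.82$ as $H$ grows.

## 4 Actors without resets – The hard case

### 4.1 Challenges and instance design

Take $H=2$, and consider a branch whose main lure advertises $1$ and whose side lure advertises $1-\gamma$. Once the main lure is exposed, a greedy critic still values the branch at $1-\gamma$. The actor inside the branch needs turnover about $\gamma$ before it prefers the side lure. During that time, the averaged value of the branch at $s_1$ falls by only $\gamma^2$.

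We can therefore place $J\approx\gamma^{-2}$ branches between the values $1$ and $1/2$. Each absorbs turnover $\gamma$, so together they absorb about $\sqrt J$. Without resets, the turnover is only about $\log T$. Each further layer shrinks the required spacing by another factor of $\gamma$.

### 4.2 Lower bound on turnover

**Theorem 2 (Necessary Turnover).** *Let $H\ge2$, $J,T\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,1/4]$, and suppose $\ell:=\log(1/(2\epsilon))\le J$. There is a staircase with $m=\lceil2HT/\delta\rceil$ on which the following holds for every admissible critic and every schedule. With probability at least $1-\delta$, we have $\Delta_t>\epsilon$ for every $t\le T$ such that*
$$\Gamma_{t-1}\le J^{1-1/H}(\ell/2)^{1/H}.$$

The proof, in Appendix C, makes the argument of Section 4.1 exact. For $\epsilon=1/4$ the threshold is at least $\frac12J^{1-1/H}$, which gives the following.

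**Corollary 1 (Resets Are Necessary).** *Use any constant step size and at most $R$ resets, at arbitrary data-dependent times. If $(R+1)\log(eT)\le\frac12J^{1-1/H}$, then on this staircase $\mathrm{Reg}(T)\ge T/4$ with probability at least $1-\delta$. The same holds for step sizes $\eta_t=t^R$ without resets.*

Taking $R=0$, $H=2$ and $J=\lceil4\log^2(eT)\rceil$ shows that NORA without resets has linear regret, although $d$, $\log|\mathcal F|$ and $\log|\mathcal A|$ are polylogarithmic in $T$.

Taking $H=\lceil\log_2J\rceil$ shows that avoiding linear regret requires $R+1>J/(4\log(eT))$. NORA's bound on its number of resets is $O(J\log J\log T)$ here.

**Corollary 2 (Fixed Forgetting).** *Use a constant step size $\eta$, with either decay $1-1/n$ or a reset every $n$ episodes. For every $n$, there is an MDP with $H=2$ and $d=O(\log^2T)$ on which the exact critic gives, with probability at least $1-\delta$,*
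$$\mathrm{Reg}(T)\ge\tfrac14\min\{T,\sqrt{T/\eta}\}.$$

At $\eta=T^{-1/2}$, this is $T^{3/4}/4$ however $n$ is tuned.

### 4.3 Upper bound on turnover

**Assumption 1 (Monotone Optimistic Critic).** For all $t$ and $h$, we have $f_h^{(t)}\ge\mathcal T_hf_{h+1}^{(t)}$ and $f^{(t+1)}\le f^{(t)}$ pointwise. The sequence $f^{(1)},\dots,f^{(T)}$ takes at most $K$ distinct values.

The assumption does not depend on how the critic is represented. Monotonicity can be enforced by running minima, as in He et al. (2023). Define
$$\xi_t=\sum_{h=1}^H\mathbb E_{\pi^{(t+1)}}\big[(f_h^{(t)}-\mathcal T_hf^{(t)}_{h+1})(s_h,a_h)\big]+\frac{H\log|\mathcal A|}{W_t}.$$
The first term is the critic's on-policy Bellman residual, and the second is the cost of a finite softmax temperature. Neither measures the lag of the actor.

**Theorem 3 (Sufficient Turnover).** *Let $\epsilon\in(0,1]$ and $L=\log(1+2/\epsilon)$. Suppose Assumption 1 holds, with $K$ enlarged if necessary so that $K\ge HL$. Then for every MDP and every schedule,*
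$$\sum_{t\le T}\alpha_t\,\mathbb 1\Big\{\Delta_{t+1}>\epsilon,\ \xi_t\le\frac{\epsilon}{24K}\Big\}\le\Gamma^*:=(11+\log H)\,K^{1-1/H}(HL)^{1/H}.$$

*Proof sketch.* Discard turnover about $\gamma$ after each critic change. From then on, the staleness $\bar f-f$ of the played actions grows by at most a factor $1/\gamma$ per layer. A suboptimal actor must therefore be stale at $s_1$ itself, which makes the optimism of $\bar f$ at $s_1$ decay geometrically. The total turnover is about $K\gamma+HL\gamma^{1-H}$, and we optimize $\gamma$. The full proof is in Appendix D.

**Corollary 3 (Sample Complexity).** *In the setting of Theorem 3, use a constant step size, and let $N$ count the $t\le T$ with $\xi_t>\epsilon/(24K)$.*

*(i) Without resets, if $T\ge(N+1)e^{\Gamma^*}$, then one of $\pi^{(2)},\dots,\pi^{(T+1)}$ is $\epsilon$-optimal.*

*(ii) With decay $1-1/n$, all but $N+n\Gamma^*$ of these policies are $\epsilon$-optimal.*

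**Quality of the bounds.** On the staircase of Theorem 2, the exact critic satisfies the hypotheses of Theorem 3 with $K=H(J+2)$. The two thresholds then differ by a factor $O(H\log H)$.

The residual of the exact critic is at most the probability of taking a new lure, so its expected sum is at most $JH$. Without resets, this gives $\mathbb EN\le(48K/\epsilon)(JH+H\log|\mathcal A|/\eta)$. For fixed $H$, and up to this polynomial factor, the time to reach accuracy $\epsilon$ is
$$\exp\Big(\Theta\big(J^{1-1/H}\log^{1/H}(1/\epsilon)\big)\Big).$$

If the same actor resets at each change of this critic, then $\bar f^{(t)}=f^{(t)}$, and Lemma 2 below gives $\Delta_{t+1}\le\xi_t$. Its expected regret is at most $1+JH+KH\log|\mathcal A|\log(eT)/\eta$. The resets alone therefore account for the separation.

**Comparison with prior work.** The closest ideas come from learning in games. Panageas et al. (2023) and Anagnostides et al. (2026) prove exponential lower bounds for fictitious play and follow-the-regularized-leader in potential games. They use accumulated payoffs to make successive stages last longer, and our construction shares that principle. Cai et al. (2024) show that fast last-iterate convergence in games requires forgetting. Our setting has one agent in a fixed MDP, and its payoffs move only because upper confidence bounds decrease.

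Jin et al. (2018) observe that uniform averaging is too slow inside Q-learning, and repair it with weights of order $H/t$. Corollary 1 shows that this repair fails for the actor. Standard tracking bounds (Herbster and Warmuth, 1998) charge separately for each of $K$ changes, whereas Theorem 3 is sublinear in $K$.

The exponential lower bound of Li et al. (2021) concerns vanilla policy gradient rather than mirror ascent. Cassel and Rosenberg (2024) also reset their actor, with a critic that evaluates the current policy. Nikishin et al. (2022) show empirically that resets counter *primacy bias* in deep RL. Our results exhibit such a bias without neural networks or estimation noise.

## 5 Extension to tabular and hybrid RL

### 5.1 Tabular critics without prior knowledge

Let $n_t(h,s,a)$ count visits in episodes $1,\dots,t$. Call a critic *count-based with width $\beta\ge1$* if $f_h^{(t)}(s,a)=1$ at unvisited pairs, and at visited pairs
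$$\min\{1,\mathcal T_hf^{(t)}_{h+1}\}\le f_h^{(t)}\le\mathcal T_hf_{h+1}^{(t)}+\beta/\sqrt{n_t}.$$
UCBVI (Azar et al., 2017), run with an $\ell_1$ concentration bonus, has this property with high probability for $\beta=O(\sqrt{|\mathcal S|\log(|\mathcal S||\mathcal A|HT/\delta)})$.

**Theorem 4 (Linear Regret with a Tabular Critic).** *There is a polynomial $p$ such that the following holds for all $T$, $R$ and $\delta$, with $Z=p(R,\log(eT/\delta))$. There is an MDP with $|\mathcal S|,|\mathcal A|,H\le Z$ such that, for any constant step size $\eta\le1/(\beta^2Z)$ and any rule with at most $R$ resets,*
$$\Pr\big(\text{the critic is count-based with width }\beta\text{ and }\mathrm{Reg}(T)<T/8\big)\le\delta.$$

The proof, in Appendix E, replaces each lure by a long combination lock. For large $T$ the theorem covers $\eta=\widetilde\Theta(T^{-1/2})$, both without resets and with the $O(\log T)$ resets of a doubling schedule.

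### 5.2 Offline data

The optimal policy of a staircase takes no lure. Adding any amount of its data therefore leaves NORA's critic admissible. Theorem 2 thus applies to the hybrid version of NORA, even with single-policy concentrability at most 1.

## 6 Conclusions and future work

A greedy critic credits a state with the value of actions that the actor has not yet adopted. The resulting delays compound unless the actor forgets, and we have determined the necessary turnover up to a factor $O(H\log H)$.

Several cases remain open. Our lower bounds use schedules shared across states, and do not cover actors that update only where they visit. Theorem 3 requires a monotone critic. The bounds in Theorem 1 need not match for step sizes much larger than $T^{-1/2}$. Finally, the experiments of Tan et al. (2025) maximize over a few actions sampled from the actor, and we do not know whether that backup needs resets.

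## Appendix A: A blocking lemma

Fix a staircase and $\gamma\in(0,1)$. For $j\in[J]$, let $\tau_j$ be the first episode whose first action lies in $\mathcal A_j\cup\dots\cup\mathcal A_{J+1}$, with $\tau_j=\infty$ if there is none. Branch $j$ is *live* at episode $t$ if
$$\sum_{i=\tau_j}^{t-1}\alpha_i\le\gamma.$$
Since $\tau_j$ is nondecreasing in $j$, the live branches form a set $\{j(t),\dots,J\}$. We put $j(t)=J+1$ if this set is empty. The index $j(t)$ is nondecreasing and is determined before episode $t$.

Episode $t$ *leaks* if $j(t)\le J$ and the episode either starts in a block beyond $j(t)$ or takes a side lure of branch $j(t)$. Suppose that no leak occurs before $t$ and that branch $j$ is live at $t$. Then:

- **(P1)** Its side lures belong to $U_{t-1}$, and its main lure belongs to $U_i$ for all $i<\tau_j$.
- **(P2)** The critics $f^{(i)}$ with $i\ge\tau_j$ have total weight at most $\gamma$ in $\bar f^{(t-1)}$.

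For (P1), taking one of these side lures at a time $i<t$ would be a leak, because $j(i)\le j$. Property (P2) follows from (1).

**Lemma 1 (Blocking).** *Suppose that whenever no leak has occurred before $t$ and $j=j(t)\le J$, the logits $\theta^{(t)}$ satisfy:*

*(a) at each $x_{j,h}$, every forward action ranks at least as high as $a^\dagger$;*

*(b) at $s_1$, every action of $\mathcal A_j$ ranks at least as high as every action of a later block.*

*Then with probability at least $1-HT/m$, every $t\le T$ with $\sum_{i=\tau_1}^{t-1}\alpha_i\le J\gamma$ has $V^{\pi^{(t)}}\le V^*/m$.*

*Proof.* The later blocks contain at most $|\mathcal A_j|/(m-1)$ actions in total, so by (b) they have probability at most $1/m$. By (a), each side lure has probability at most $1/m$. The first leak therefore occurs at any given $t$ with probability at most $H/m$.

Assume that no leak occurs up to $T$, and suppose $j(t)=J+1$. Then $\tau_J<t$ and $\sum_{i=\tau_J}^{t-1}\alpha_i>\gamma$. For $j<J$, episode $\tau_{j+1}$ does not leak, so branch $j$ is not live at that time. Hence $\sum_{i=\tau_j}^{\tau_{j+1}-1}\alpha_i>\gamma$. Adding these inequalities gives $\sum_{i=\tau_1}^{t-1}\alpha_i>J\gamma$.

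Every $t$ in the statement thus has $j(t)\le J$. By (b), the only rewarding action then has probability at most $1/m$. ∎

## Appendix B: Proofs for Theorem 1

### B.1 Upper bound

Let $\omega_t=\max_{\mathcal M\in\mathcal C_t}V^*_{\mathcal M}-V^*$, which lies in $[0,1]$ and is nonincreasing. Let $b_t\ge0$ be the $t$-th summand of $B$, and let $y_t=\langle\pi_1^{(t)},f_1^{(t)}\rangle(s_1)$.

By rectangularity, the maximizers defining $f^{(t)}$ form an MDP in $\mathcal C_t$. In that MDP, $y_t$ is the value of following $\pi^{(t)}$ at step 1, and at each later step acting greedily with independent probability $\lambda$. With probability $q$ no step is greedy. Conditioning on these coin flips gives
$$y_t\le q(V^*-\Delta_t+b_t)+(1-q)(V^*+\omega_t).\tag{2}$$

Fix $t$, and let the MDP $\mathcal M$ and policy $\pi$ attain $\omega_t$. For $i\le t$ we have $\mathcal M\in\mathcal C_i$, so
$$f_h^{(i)}\ge r_h^{\mathcal M}+P_h^{\mathcal M}\langle\pi_{h+1}^{(i)},f_{h+1}^{(i)}\rangle.$$
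Telescoping along $\pi$ in $\mathcal M$ yields
$$V^*+\omega_t-y_i\le\sum_h\mathbb E_{\mathcal M,\pi}\big[\langle f_h^{(i)},\pi_h-\pi_h^{(i)}\rangle(s_h)\big].$$

Exponential weights with payoffs in $[0,1]$ has regret at most $\log|\mathcal A|/\eta+\eta t/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). We apply this in each state, as in Even-Dar et al. (2009). Summing over $i\le t$ and using (2) gives
$$t\omega_t+q\,\mathrm{Reg}(t)\le\Phi_t:=G+(1-q)\sum_{i\le t}\omega_i.$$
Since $\omega_{t+1}\le\omega_t\le\Phi_t/t$, we have $\Phi_{t+1}\le(1+(1-q)/t)\Phi_t$.

If $T\le G$, the claim follows from $\mathrm{Reg}(T)\le T$. Otherwise, start from $\Phi_{\lceil G\rceil}\le3G$ to obtain
$$q\,\mathrm{Reg}(T)\le\Phi_T\le3G(eT/G)^{1-q}\le9G^qT^{1-q}.\qquad∎$$

### B.2 Lower bound

Set
$$\gamma=\frac1{8\log(eT)},\qquad J=\Big\lceil\frac{\log(\eta T)}\gamma\Big\rceil,\qquad\kappa=q\gamma+3\gamma^2,\qquad m=\Big\lceil\frac{3HT}{\delta\gamma^2}\Big\rceil.$$
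Take $v_j=(1-\kappa)^{j-1}$ and $c_{j,h}=c_j:=(1-2\gamma)v_j$. Let $\mathcal C_t$ consist of the MDPs with the true transitions and with rewards between those of $\mathcal M_\emptyset$ and $\mathcal M_{U_t}$. Then $b_t$ is at most the conditional probability that episode $t$ takes a new lure, so $\mathbb EB\le JH$.

*Condition (a).* We prove (a) for all live branches, by induction on $t$ up to the first leak. It is trivial at $t=1$. Let $j$ be live at $t$. It was then live at every $i<t$, so $\pi^{(i)}$ plays $a^\dagger$ with probability at most $1/m$ at each of its states.

The critic $f^{(i)}$ dominates the Q-function of $\pi^{(i)}$ in $\mathcal M_{U_i}$. For $i<\min\{\tau_j,t\}$, it is therefore at least $(1-H/m)v_j\ge(1-\gamma^2)v_j$ on the forward actions of branch $j$ and on $\mathcal A_j$ at $s_1$. By (P2), $\bar f^{(t-1)}$ is at least $(1-\gamma)(1-\gamma^2)v_j\ge c_j$ on the forward actions. It is at most $c_j$ on $a^\dagger$, which proves (a).

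*Condition (b).* Fix $i<t$. Put $w_h=\min\{c_j,V_h^{(i)}(x_{j,h})\}$ and $w_{H+1}=0$. By (P1), at $x_{j,h}$ the action $a^\dagger$ has critic value $c_j$, and every action has critic value at least $w_{h+1}$. Thus $w_h\ge\lambda c_j+(1-\lambda)w_{h+1}$, which gives
$$w_2\ge(1-q)c_j\ge(1-q-2\gamma)v_j.$$
We use this bound for $i\ge\tau_j$, and the bound $(1-\gamma^2)v_j$ for earlier $i$. For $a\in\mathcal A_j$, (P2) gives
$$\bar f_1^{(t-1)}(s_1,a)\ge v_j\big(1-\gamma^2-\gamma(q+2\gamma)\big)=v_{j+1}.$$
Later blocks have critic values at most $v_{j+1}$, which proves (b).

*Conclusion.* For $t\le1+1/\eta$, all logits lie in $[0,1]$. The first action then lies outside $\mathcal A_0$ with probability at most $e/(m-1)\le4/m$. Except with probability $4T/m$, we therefore have $\tau_1-1>1/\eta$, and so
$$\sum_{i=\tau_1}^{T-1}\frac1i\le\log(\eta T)\le J\gamma.$$
By Lemma 1, $\mathrm{Reg}(T)\ge(1-1/m)TV^*$ with probability at least $1-(H+4)T/m\ge1-\delta$.

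Finally, $\kappa\le2\gamma\le1/4$, so
$$-\log V^*\le J(\kappa+\kappa^2)\le J(q\gamma+7\gamma^2)\le q\log(\eta T)+1.2.$$
Since $(1-1/m)e^{-1.2}\ge1/4$, the claim follows. ∎

## Appendix C: Proofs for Theorem 2

### C.1 Proof of the theorem

Define $\gamma$ by $\gamma^H=1-e^{-\ell/J}$. Since $\ell\le J$, we have $\gamma^H\ge\ell/(2J)$, and hence $J\gamma\ge J^{1-1/H}(\ell/2)^{1/H}$. Set
$$v_j=(1-\gamma^H)^{j-1},\qquad c_{j,h}=v_j(1-\gamma^{H+1-h}).$$
Then $V^*=e^{-\ell}=2\epsilon$. The same formula gives $c_{j,1}=v_{j+1}$ and $c_{j,H+1}=0$.

Suppose that no leak occurs before $t\ge2$ and that $j=j(t)\le J$. Call an action *preferred* at step 1 if it lies in $\mathcal A_j$, and at step $h\ge2$ if it is a forward action at $x_{j,h}$.

By admissibility and (P1), a preferred action at step $h$ has $f^{(i)}\ge v_j$ for $i<\tau_j$. For $\tau_j\le i<t$, it has $f^{(i)}\ge c_{j,h+1}=v_j(1-\gamma^{H-h})$. By (P2), its averaged value is at least
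$$v_j-\gamma\cdot v_j\gamma^{H-h}=c_{j,h}.$$
The competing actions in Lemma 1 have $f^{(i)}\le Q^{U_0}\le c_{j,h}$ for all $i$. Conditions (a) and (b) therefore hold.

By Lemma 1, with probability at least $1-\delta$, every $t\le T$ with $\Gamma_{t-1}\le J\gamma$ has $\Delta_t\ge2\epsilon(1-1/m)>\epsilon$. ∎

### C.2 Proof of Corollary 2

Suppose first that $n\ge\sqrt{T/\eta}$. Both schedules have $\Gamma_{t-1}\le\log(e^2T)$ for $t\le\min\{n,T\}$. Theorem 2 with $H=2$, $\epsilon=1/4$ and $J=\lceil4\log^2(e^2T)\rceil$ gives regret at least $\min\{n,T\}/4$.

Otherwise, use an MDP with two actions whose only rewards are known, are paid at $s_1$, and differ by $\min\{1,1/(\eta n)\}$. The exact critic is $Q^*$. Since $W_t\le\eta n$, the two logits differ by at most 1, so the worse action has probability at least $1/4$. The regret is at least $\frac14\min\{T,T/(\eta n)\}\ge\frac14\min\{T,\sqrt{T/\eta}\}$. ∎

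## Appendix D: Proofs for Theorem 3

An *epoch* is a maximal interval of times on which the critic equals a fixed function $f$. By monotonicity there are at most $K$ epochs. Let $g$ be the averaged critic just before the epoch, taking $g=f$ in the first epoch. If the epoch starts at $t_0$, then
$$\bar f^{(t)}=(1-x_t)g+x_tf,\qquad1-x_t=\prod_{i=t_0}^t(1-\alpha_i).$$
Assumption 1 gives $g\ge f\ge Q^*$. Since $\mathcal T_h$ is convex, it also gives $g_h\ge\mathcal T_hg_{h+1}$.

### D.1 Bounding the tracking error

Fix $t$, and write $\pi=\pi^{(t+1)}$, $\bar f=\bar f^{(t)}$, $x=x_t$ and $\xi=\xi_t$. Define the staleness at step $h$ by
$$D_h=\mathbb E_\pi[(\bar f_h-f_h)(s_h,a_h)]\ge0.$$

**Lemma 2 (Propagation of Staleness).** *We have*
$$\max_a\bar f_1(s_1,a)-V^\pi\le\xi+\sum_hD_h.$$
*If $x\ge\gamma>0$, the right side is at most $\Lambda(D_1+2\xi)$, where $\Lambda=H\gamma^{1-H}$.*

*Proof.* Define the nonnegative quantities
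$$b_h=\mathbb E_\pi[f_h-\mathcal T_hf_{h+1}],\qquad e_h=\mathbb E_\pi[\max_af_h-f_h],\qquad z_h=\mathbb E_\pi[\max_a\bar f_h-\bar f_h].$$
The softmax maximizes expected value plus entropy divided by $W_t$. Hence $z_h\le\log|\mathcal A|/W_t$, and $\sum_h(b_h+z_h)\le\xi$. Since $\bar f\ge f$, we also have $e_h\le D_h+z_h$.

Telescoping gives $\mathbb E_\pi[f_1]-V^\pi=\sum_hb_h+\sum_{h\ge2}e_h$. Adding $z_1+D_1$ to both sides proves the first claim.

For the second claim,
$$\begin{aligned}D_{h+1}&=(1-x)\,\mathbb E_\pi[g_{h+1}-f_{h+1}]\\&\le(1-x)\big(\mathbb E_\pi[\max_ag_{h+1}-\max_af_{h+1}]+e_{h+1}\big)\\&=(1-x)\big(\mathbb E_\pi[\mathcal T_hg_{h+1}-\mathcal T_hf_{h+1}]+e_{h+1}\big)\\&\le D_h+b_h+(1-x)(D_{h+1}+z_{h+1}).\end{aligned}$$
Hence $\gamma D_{h+1}\le D_h+b_h+z_{h+1}$. By induction, $D_h\le\gamma^{1-h}(D_1+\xi)$. Summing over $h$ and using $\Lambda\ge1$ completes the proof. ∎

### D.2 Charging turnover to lost optimism

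Set $\zeta=(HL/K)^{1/H}\le1$ and $\gamma=(1-1/H)\zeta$. Then
$$\Lambda L\le eK\zeta,\qquad\Lambda/\gamma\le4K,\qquad-\log(1-\gamma)\le\zeta\log H.\tag{3}$$
The first inequality uses $(1-1/H)^{1-H}\le e$. The second uses $(1-1/H)^{-H}\le4$ and $L\ge1$. The third follows from convexity in $\zeta$.

Call $t$ *bad* if it is counted in Theorem 3. By (3), a bad $t$ has $\xi_t\le\epsilon\gamma/(6\Lambda)$.

Within an epoch, put $u_t=-\log(1-x_t)$, which increases by at least $\alpha_t$ at time $t$. The times with $x_t<\gamma$ form an initial segment of the epoch, and contribute turnover at most $-\log(1-\gamma)$. A time with $x_t=1$ is not bad, because Lemma 2 gives $\Delta_{t+1}\le\xi_t$.

It remains to treat bad times with $\gamma\le x_t<1$. Define
$$y(u)=\max_a\big[f_1+e^{-u}(g_1-f_1)\big](s_1,a)-V^*+\epsilon/2.$$
This function is continuous and nonincreasing on $[0,\infty]$, with values in $[\epsilon/2,1+\epsilon/2]$. For a bad $t$, Lemma 2 and $\Delta_{t+1}>\epsilon$ give
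$$y(u_t)+\epsilon/2\le\Lambda(D_1+2\xi_t).\tag{4}$$

Let $\sigma_t=\max\{\gamma,\alpha_t\}$, so that $\sigma_t\le\min\{1,u_t\}$. At $u=u_t-\sigma_t$, the function inside the maximum equals $\bar f_1+(e^{\sigma_t}-1)(\bar f_1-f_1)$. Bounding the maximum below by the average under $\pi$, and then using (4), gives
$$\begin{aligned}y(u_t-\sigma_t)&\ge y(u_t)-\xi_t+\sigma_tD_1\\&\ge\Big(1+\frac{\sigma_t}\Lambda\Big)y(u_t)+\sigma_t\Big(\frac\epsilon{2\Lambda}-\frac{3\xi_t}\gamma\Big)\\&\ge\Big(1+\frac{\sigma_t}\Lambda\Big)y(u_t).\end{aligned}$$
Thus $\log y$ falls by at least $|I_t|/(2\Lambda)$ across $I_t=[u_t-\sigma_t,u_t]$.

The intervals $I_t$ contain the disjoint intervals $(u_t-\alpha_t,u_t]$. The sum of these $\alpha_t$ is therefore at most the length of $\bigcup I_t$. A minimal subfamily with the same union covers each point at most twice. It follows that the sum is at most $4\Lambda$ times the fall of $\log y$ during the epoch.

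The value of $y$ at the end of one epoch equals its value at the start of the next. The falls therefore total at most $\log(1+2/\epsilon)=L$. By (3), the bad turnover is at most
$$-K\log(1-\gamma)+4\Lambda L\le(\log H+4e)K\zeta\le\Gamma^*.\qquad∎$$

### D.3 Proof of Corollary 3

Without resets, $\alpha_t=1/t$. The times with $\xi_t\le\epsilon/(24K)$ then carry turnover at least
$$\sum_{t=N+1}^T\frac1t\ge\log\frac{T+1}{N+1}>\Gamma^*,$$
so they cannot all be bad. With decay, $\alpha_t\ge1/n$, so at most $n\Gamma^*$ times are bad. ∎

## Appendix E: Proofs for Theorem 4

Set
$$J=\lceil6(R+1)^2\log^2(eT)\rceil,\qquad\gamma=(6J)^{-1/2},\qquad\iota=\lceil\log(2(J+2)T/\delta)\rceil,$$
$$W_*=2(1+\iota)/\gamma^2,\qquad H=3+3(R+1)W_*\iota.$$
Then $\Gamma_T\le J\gamma$. Let $v_j=1-3\gamma^2(j-1)$ and $c_j=v_j-2\gamma$, so that $v_{J+1}=1/2$ and $c_j>0$.

The actions are $1,\dots,J+1$, and the transitions are as follows.

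- At $s_1$, action $j\le J$ leads to $x_j$. Action $J+1$ leads to an absorbing *safe* state, which pays $1/2$ at step $H$.
- At $x_j$, action 1 enters the *main lock* of $j$ with probability $v_j$. Action 2 enters its *side lock* with probability $c_j$. All other outcomes lead to an absorbing *sink*.
- A lock is a chain of states at steps $3,\dots,H$. Action 1 advances along the chain, and all other actions lead to the sink.

There are no other rewards. We stop the analysis when the critic first fails to be count-based.

### E.1 Learning the states outside the locks

At most $N_0=(1+J+2H)|\mathcal A|$ reachable triples $(h,s,a)$ lie outside the locks. While all logits lie in $[0,1]$, each is visited with probability at least $p_0=(e|\mathcal A|)^{-3}$ per episode. Put
$$n_0=\lceil(2H\beta/\gamma^2)^2\rceil,\qquad t_0=\big\lceil8\big(n_0+\log(2N_0/\delta)\big)/p_0\big\rceil.$$
Choose the polynomial $p$ so that $Z$ bounds $|\mathcal S|$, $|\mathcal A|$, $H$ and $t_0/\beta^2$. Then $\eta t_0\le1$.

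If $T\le t_0$, all logits lie in $[0,1]$. The safe action then has probability at most $3/4$, and the theorem follows.

Otherwise, a Chernoff bound shows that with probability at least $1-\delta/2$, each of these triples has $n_0$ visits by episode $t_0$. Their bonuses $\beta/\sqrt{n_t}$ are at most $\gamma^2/(2H)$ from then on. Backward induction gives, for $i\ge t_0$,
$$f^{(i)}_1(s_1,j)\le v_j+\gamma^2/2\quad(j\le J+1),\qquad f_2^{(i)}(x_j,2)\le c_j+\gamma^2/2.$$
The earlier critics add at most 1 to any logit. With $W=W_{t-1}$, for all $t$,
$$\theta_1^{(t)}(s_1,j)\le W(v_j+\gamma^2/2)+1,\qquad\theta_2^{(t)}(x_j,2)\le W(c_j+\gamma^2/2)+1.\tag{5}$$

### E.2 The locks survive high temperatures

Call episode $t$ *hot* if $W_{t-1}<W_*$, and *cold* otherwise. Hot episodes occur only at the start and after resets, in at most $R+1$ stretches of length at most $1+W_*/\eta$. Cut each stretch, from its beginning, into runs of at most $\lfloor1/\eta\rfloor$ episodes. There are at most $3(R+1)W_*$ runs.

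Consider a lock state that is unvisited when a run begins. All its critic values have been 1, so its logits are equal. During the run they differ by at most 1, and action 1 has probability at most $e/(e+J)\le1/e$.

An episode therefore passes $\iota$ such states with probability at most $e^{-\iota}$. Except with probability $Te^{-\iota}$, each run extends the visited part of each lock by at most $\iota$ states.

On this event, a lock that has been entered only in hot episodes still has its last state unvisited, by the choice of $H$. The critic then assigns value 1 to its first state.

### E.3 Blocking at low temperatures

Let $\tau_j$ be the first *cold* episode whose first action is at least $j$. Define live branches and $j(t)$ as in Appendix A. A leak is now a cold episode with $j(t)\le J$ that starts with an action above $j(t)$ or plays action 2 at $x_{j(t)}$.

Suppose that before $t$ there is no leak and no failure in E.1 or E.2, and let $j=j(t)\le J$. The main lock of $j$ was entered only in hot episodes before $\tau_j$. Its side lock was entered only in hot episodes before $t$.

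For $i<\min\{\tau_j,t\}$, both $f_2^{(i)}(x_j,1)$ and $f_1^{(i)}(s_1,j)$ are therefore at least $v_j$. For all $i<t$, we have $f_1^{(i)}(s_1,j)\ge c_j$. By (P2),
$$\theta_2^{(t)}(x_j,1)\ge W(1-\gamma)v_j\ge W(c_j+\gamma),\qquad\theta_1^{(t)}(s_1,j)\ge W(v_j-2\gamma^2)=W(v_{j+1}+\gamma^2).$$

By (5), these two actions lead the actions that would cause a leak by at least $W\gamma^2/2-1$. In a cold episode the lead is at least $\iota$, so a leak has probability at most $(J+1)e^{-\iota}$. The total failure probability is at most $\delta/2+(J+2)Te^{-\iota}\le\delta$.

If nothing fails, the counting argument in Lemma 1 and the bound $\Gamma_T\le J\gamma$ show that $j(t)\le J$ for all $t\le T$. In every episode, hot or cold, the logit of action $j(t)$ is then at least that of the safe action minus 1. The safe action has probability at most $e/(1+e)\le3/4$, so $\Delta_t\ge1/8$ for all $t\le T$. ∎
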